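# Trading Quantifiers for Hard Constraints in Markov Logic Networks with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which features a Markov logic network (MLN) needs in order to represent a distribution, or a conditional distribution, exactly at every population size. Without auxiliary variables, unquantified MLNs are known to represent no aggregator that depends on the values of its parents. The known general methods for removing quantifiers are approximate, depend on the population size, or use negative factors. We show that, given auxiliary predicates and equality, quantifiers can be removed exactly from the soft formulae of any MLN, using positive factors and seven fixed hard clauses. We also prove a converse. For strictly positive distributions, MLNs without quantifiers and MLNs without hard constraints are equally expressive, and we characterize the class they represent. It contains every positive exchangeable distribution with polynomial-time computable integer weights, and every relational logistic regression network. When the visible predicates have arity at most one, we characterize unquantified MLNs with zero probabilities as well. In particular, an aggregator of a unary parent with polynomial-time computable rational probabilities needs no quantifiers if and only if deleting a parent never makes a possible value impossible. Exact representation with neither quantifiers nor hard constraints remains open.

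## 1 Introduction

A Markov logic network (Richardson and Domingos 2006) is a finite set of weighted formulae that defines a distribution for every population size. MLNs are undirected, so it is not obvious that they can express a conditional distribution. The formulae that tie a new variable to its parents usually change the distribution of the parents too.

Buchman and Poole (2015) studied this problem for aggregators, which are conditional distributions with unboundedly many parents. Earlier encodings used auxiliary variables, quantifiers, hard constraints and equality together, and they asked whether all of these are needed. For models without auxiliary variables, they proved that unquantified formulae represent no useful aggregator, and that quantified formulae represent only a narrow class.

This leaves the role of quantifiers and hard constraints once auxiliary variables are allowed. The question reaches beyond aggregators, because much of the theory of MLNs is developed for unquantified formulae. These give ground factors of bounded size, whereas one quantifier can give a factor over the whole population.

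There is a natural obstacle to removing quantifiers. Unquantified constraints can forbid a wrong witness for an existential formula, but they cannot require that a witness be supplied. Assignments with missing witnesses therefore contribute unwanted weight. Earlier work makes this weight small (Jaeger 2015), or cancels it with negative factors (Van den Broeck, Meert, and Darwiche 2014). We make it *exactly the same in every world*, and then subtract it from the model in advance.

Our results concern one finite population, with equality and auxiliary predicates of any fixed arity.

1. **Quantifiers in soft formulae add no expressive power.** Every MLN whose hard formulae are unquantified is exactly equivalent to an unquantified MLN. The only new hard constraints are seven clauses, the same for all models (Theorem 1).
2. **For strictly positive distributions, quantifiers and hard constraints are interchangeable.** Either feature alone gives the same class, which we characterize (Theorem 3). For visible predicates of arity at most one, the characterization of unquantified MLNs extends to zero probabilities (Theorem 4).
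3. **For efficiently computable aggregators, only the zeros matter.** Whether such an aggregator needs quantifiers, or hard constraints, can be read off from where its probabilities vanish (Theorem 6). Every relational logistic regression network is an exact marginal of an unquantified MLN (Theorem 7).

These are results about representation. The translations increase the arity and the number of logical variables, and we make no claim that they speed up inference.

## 2 Background

### 2.1 MLNs with Auxiliary Variables

A **vocabulary** $\sigma$ is a finite set of Boolean parametrized random variables (PRVs), that is, predicates. It is **monadic** if all arities are 0 or 1. A **world** $\omega$ consists of a population of $n\ge1$ individuals and a value for each ground atom. All functions on worlds in this paper are nonnegative and invariant under renaming the individuals.

Formulae may use equality, but no constants or function symbols. An MLN $\mathbb M$ has **soft** formulae $\langle w,\varphi\rangle$ with $w\in\mathbb R$, and **hard** formulae. Each formula is grounded once for every assignment of individuals, not necessarily distinct, to its free variables. A true grounding of a soft formula contributes the factor $e^w$, and a false grounding of a hard formula contributes $0$. An MLN is **unquantified** if none of its formulae contains a quantifier.

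Besides the visible PRVs $\sigma$, an MLN may use finitely many **auxiliary** PRVs. An assignment $h$ to them is **valid** for $\omega$ if $(\omega,h)$ satisfies all hard formulae. The **weight function** $W_{\mathbb M}(\omega)$ is the sum, over all $h$, of the product of the ground factors.

**Definition 1.** *Write $f\propto f'$ if $f(\omega)=g(n)f'(\omega)$ for all worlds, where $g(n)>0$ depends only on the population size. An MLN $\mathbb M$ **represents** $f$ if $W_{\mathbb M}\propto f$. Two MLNs are **equivalent** if their weight functions are proportional.*

Equivalent MLNs have the same marginal on $\sigma$ at every size. They remain equivalent when the same formulae over $\sigma$ are added to both.

Weights never depend on $n$. However, for a real polynomial $q(n)=\sum_j a_jn^j$, we write $\langle q(n),\varphi\rangle$ as shorthand for the ordinary weighted formulae
$$\langle a_j,\ \varphi\wedge z_1{=}z_1\wedge\dots\wedge z_j{=}z_j\rangle ,$$
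where the $z_i$ are new variables. Together they contribute $e^{q(n)}$ for each true grounding of $\varphi$.

The **support** of $f$ is the set of worlds where $f>0$, and $f$ is **positive** if its support contains all worlds. A set of worlds is **hereditary** if it is closed under restriction to nonempty subpopulations. Restriction keeps the values of nullary PRVs. We write $\mathbb I$ for indicator functions.

### 2.2 Aggregators

An **aggregator** is a conditional distribution $\mathrm P(B\mid n_0,n_1)$ for a nullary PRV $B$, where $n_0$ and $n_1$ count the false and true instances of a unary PRV $A(x)$. It is added to a model as a **dependent variable** if the distribution of the original variables is unchanged at every size (Buchman and Poole 2015).

Adding a set $\mathbb F$ of formulae with fresh auxiliary PRVs multiplies the weight of each world by $W_{\mathbb F}(A,B)$. A positive distribution on $A$ is unchanged exactly when $\sum_B W_{\mathbb F}(A,B)$ is a positive function of $n$ alone. So $\mathbb F$ adds the aggregator as a dependent variable exactly when it represents $\mathrm P(B\mid n_0,n_1)$ in the sense of Definition 1.

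**Example 1.** *Take an auxiliary PRV $H(x)$ and the hard formulae $H(x)\wedge H(y)\to x{=}y$ and $H(x)\to(A(x)\leftrightarrow B)$. Then $W(A,B{=}b)=n_b+1$, so these formulae represent $\mathrm P(B{=}1\mid n_0,n_1)=(n_1+1)/(n+2)$. The extra $1$ comes from the assignment in which $H$ selects nobody. Forbidding that assignment would give the average $n_1/n$, but it takes the quantified formula $\exists x\,H(x)$.*

We call an additive term that is the same in all worlds of a given size a **leak**. Table 1 lists the consequences of our results for common aggregators.

**Table 1: Exact Representation of Common Aggregators with Auxiliary PRVs (Theorem 6).**

| Aggregator | No quantifiers | No hard formulae |
|---|---|---|
| AND, OR, XOR, nonconstant thresholds, majority | no | no |
| Noisy AND, noisy OR (nonconstant) | no | no |
| Average $n_1/n$ | no | no |
| Any of the above, replaced by a fair coin with a fixed probability $\varepsilon>0$, or with probability $2^{-n^d}$ | yes | yes |
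| Logistic regression, relational logistic regression | yes | yes |
| $\mathrm P(B{=}1)=\frac12\mathbb I[n_1\le t]$, for fixed $t\ge0$ | yes | no |

### 2.3 Literature on Aggregators and Quantifier Elimination

Table 2 places our results among earlier ones. Natarajan et al. (2010) encoded a class of aggregators using auxiliary variables, quantifiers and hard constraints. Without auxiliary variables, Buchman and Poole (2015) showed that only *saturated* aggregators can be represented. These depend only on $n$ once $n_0$ and $n_1$ both exceed a constant. Koponen (2025) showed that unquantified MLNs and lifted Bayesian networks over the same vocabulary are incomparable, again without auxiliary predicates.

**Table 2: Which Aggregators Can Be Represented?** "Leaky" is defined in Section 5.

| Auxiliary PRVs | Quantifiers | Hard formulae | Aggregators | Source |
|---|---|---|---|---|
| no | no | yes | none that depends on the parents' values | Buchman and Poole (2015) |
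| no | yes | yes | only saturated ones | Buchman and Poole (2015) |
| yes | yes | yes | at least some | Natarajan et al. (2010) |
| yes | no | yes | exactly those with hereditary support that are leaky on it | Theorem 4 |
| yes | no | seven fixed clauses | exactly the leaky ones | Theorem 3 |
| yes | yes | no | exactly the leaky ones | Theorem 3 |
| yes | no | no | all leaky ones approximately; exact case open | Proposition 2 |

The closest work on quantifier elimination is by Van den Broeck, Meert, and Darwiche (2014). Their Skolemization is exact and independent of the population. It uses factors equal to $-1$, so its output is a weighted counting problem and not an MLN. Jaeger (2015) keeps factors nonnegative and approximates existential constraints with large weights, which suffices for complexity lower bounds. Kuželka (2020) increases the expressiveness of MLNs with complex weights.

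Several of our ingredients are standard. Linear orders with a partial successor relation come from counterexamples to preservation theorems in finite model theory, going back to Tait (1959). Evaluating formulae along a successor relation is familiar from Fagin (1974). Gutiérrez-Basulto, Jung, and Kuželka (2018) use auxiliary linear orders in MLNs. The calculation in Section 4.1 is the high-temperature expansion of an Ising chain. The method of Section 5.1, extracting homogeneous models of universal sentences, goes back to Ramsey (1930).

### 2.4 Results We Use

An **ordered world** is a world together with a strict linear order $<$ on its population. An algorithm receives an ordered world with its individuals listed in that order.

**Fact A** (Saluja, Subrahmanyam, and Thakur 1995). *Let $G$ be a $\#\mathrm P$ function on ordered worlds, for instance a polynomial-time function with values in $\mathbb N$. There is a first-order sentence, with additional PRVs, that is satisfied in each ordered world by exactly $G$ assignments to those PRVs.*

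The original statement also counts free individual variables, which can be replaced by singleton predicates. The finitely many worlds of size one can be treated separately with nullary PRVs.

**Fact B** (Nešetřil and Rödl 1977; Abramson and Harrington 1978). *Fix a vocabulary without nullary PRVs, ordered worlds $D$ and $X$, and $c\ge1$. There is an ordered world $Y$ such that, for every $c$-coloring of the induced copies of $D$ in $Y$, some induced copy of $X$ has all its copies of $D$ of one color.*

**Fact C** (product Ramsey theorem; Graham, Rothschild, and Spencer 1990). *Fix $c$, $k$ and $d_1,\dots,d_p\le k$, and let $Y_1,\dots,Y_p$ be sufficiently large finite sets. For every $c$-coloring of the tuples $(S_1,\dots,S_p)$ with $S_i\subseteq Y_i$ and $|S_i|=d_i$, there are $k$-element sets $X_i\subseteq Y_i$ such that all tuples with $S_i\subseteq X_i$ have one color.*

By iteration, Facts B and C hold for finitely many colorings at once. We also use Dickson's lemma: every subset of $\mathbb N^p$ has finitely many minimal elements in the coordinatewise order.

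## 3 Scaffolds: A Normal Form for MLNs

**Definition 2.** *The **scaffold** consists of the auxiliary PRVs $<$, $\mathit{First}$, $\mathit{Last}$ and $\mathit{Next}$, with the seven hard clauses*
$$\neg(x<x),\qquad x<y\wedge y<z\to x<z,\qquad x<y\vee x=y\vee y<x,$$
$$\mathit{First}(x)\to\neg(y<x),\qquad \mathit{Last}(x)\to\neg(x<y),$$
$$\mathit{Next}(x,y)\to x<y,\qquad \mathit{Next}(x,y)\to\neg(x<z\wedge z<y).$$
*A **scaffolded MLN** is an unquantified MLN whose only hard formulae are these.*

A valid assignment to the scaffold is a linear order together with an arbitrary subset of $n+1$ **marks**. The marks are $\mathit{First}$ on the least individual, $\mathit{Last}$ on the greatest, and $\mathit{Next}$ on each consecutive pair. There are thus $n!\,2^{n+1}$ valid assignments. We call one **complete** if all its marks are present.

**Definition 3.** *A function $f$ on $\sigma$-worlds is **definable** if, for some MLN $\mathbb M$ with visible vocabulary $\sigma\cup\{<\}$,*
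$$f(\omega)=\frac1{n!}\sum_{<}W_{\mathbb M}(\omega,<),$$
*where the sum is over linear orders. Here $\mathbb M$ may use quantifiers, hard formulae and auxiliary PRVs.*

Every weight function is definable, since $\mathbb M$ may ignore the order. Conversely, every definable function is represented by an MLN, obtained by making $<$ auxiliary and adding the order axioms. Definition 3 serves only to fix a scale, which matters when we add a leak.

**Lemma 1.** *For every definable $f$ there are auxiliary PRVs $\tau$ with real weights $w_E$ for $E\in\tau$, and an unquantified formula $\psi(x_1,\dots,x_k)$, $k\ge1$, over $\sigma$, $\tau$ and the scaffold, such that*
$$n!\,f(\omega)=\sum_{S\text{ complete}}\ \sum_h\nu(h)\,\mathbb I\big[(\omega,S,h)\models\forall\bar x\,\psi\big].\tag{1}$$
*Here $h$ ranges over all assignments to $\tau$, $\nu(h)=\prod_{E\in\tau}e^{w_E|E|}$, and $|E|$ is the number of true atoms of $E$. Moreover, $\sum_h\nu(h)=e^{s(n)}$ for a real polynomial $s$.*

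*Proof.* Start from the MLN of Definition 3. Replace each soft formula $\langle w,\varphi(\bar x)\rangle$ by $\langle w,E(\bar x)\rangle$ and the hard formula $E(\bar x)\leftrightarrow\varphi(\bar x)$, where $E$ is new. All other auxiliary PRVs get weight $0$.

Write $\forall$ as $\neg\exists\neg$. While some hard formula contains a quantifier, choose a subformula $\exists y\,\theta(\bar x,y)$ with $\theta$ unquantified. Replace it by a new atom $Q(\bar x)$, and add a new PRV $T$ with the hard formulae
$$\mathit{First}(y)\to\big(T(\bar x,y)\leftrightarrow\theta(\bar x,y)\big),$$
$$\mathit{Next}(z,y)\to\big(T(\bar x,y)\leftrightarrow (T(\bar x,z)\vee\theta(\bar x,y))\big),$$
$$\mathit{Last}(y)\to\big(Q(\bar x)\leftrightarrow T(\bar x,y)\big).$$
On a complete scaffold these have exactly one solution. In it, $T(\bar x,y)$ says that some $y'\le y$ satisfies $\theta$, and $Q(\bar x)$ says that $\exists y\,\theta$. The weighted sum is therefore unchanged.

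When no quantifier remains, rename the variables of each hard formula to lie among $x_1,\dots,x_k$, and let $\psi$ be their conjunction. This gives (1). Finally, $s(n)=\sum_{E\in\tau}n^{\operatorname{arity}(E)}\ln(1+e^{w_E})$. □

Lemma 1 does not yet remove quantifiers, because unquantified constraints cannot force the scaffold to be complete.

## 4 Eliminating Quantifiers

**Theorem 1.** *Let $\mathbb M$ be an MLN whose hard formulae are unquantified and whose soft formulae are arbitrary. Then $\mathbb M$ is equivalent to an unquantified MLN whose hard formulae are those of $\mathbb M$ and the seven scaffold clauses. The translation takes polynomial time, counting arithmetic, $\exp$ and $\ln$ on weights as single steps.*

Some hypothesis on the hard formulae is necessary.

**Example 2.** *In an unquantified MLN, a valid assignment remains valid when restricted to a subpopulation. Hence the support of the weight function is hereditary. The support of the hard formula $\exists x\,A(x)$ is not hereditary, so no unquantified MLN is equivalent to it.*

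For arbitrary hard formulae, the whole cost of removing quantifiers is a leak, whose value we may prescribe.

**Theorem 2.** *For every definable $f$ and every real polynomial $r$, some scaffolded MLN represents $f+e^{r(n)}$.*

We prove Theorem 2 first, and derive Theorem 1 at the end of the section.

### 4.1 A Chain That Forgets Its Failures

We pass one bit along a chain that visits every grounding of $\psi$. A missing mark or a false grounding breaks a link. The factors are chosen so that all broken chains have the same total weight, regardless of where or how often they are broken.

**Lemma 2.** *Let $N\ge1$, $\delta>0$, $\chi(1)=\delta^{-1/2}$ and $\chi(0)=-\delta^{1/2}$. Let $\ell_1,\dots,\ell_{N+1}\in\{0,1\}$ and $c_0=c_{N+1}=1$. Then*
$$\sum_{c_1,\dots,c_N\in\{0,1\}}\ \prod_{j=1}^N\delta^{c_j}\prod_{j=1}^{N+1}\big(2+\ell_j\,\chi(c_{j-1})\chi(c_j)\big)=(1+\delta)^N\Big(2^{N+1}+\delta^{-1}\prod_{j=1}^{N+1}\ell_j\Big).\tag{2}$$

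*Proof.* For a single bit $c$,
$$\sum_c\delta^c=1+\delta,\qquad\sum_c\delta^c\chi(c)=0,\qquad\sum_c\delta^c\chi(c)^2=1+\delta.$$
Expand the second product in (2). Index each term by the set $J\subseteq\{1,\dots,N+1\}$ of links that contribute their second summand.

If $J$ is neither empty nor full, then for some $1\le j\le N$ it contains exactly one of $j$ and $j+1$. The factor $\chi(c_j)$ then occurs once, and the sum over $c_j$ is zero. The empty set contributes $2^{N+1}(1+\delta)^N$. The full set contributes $\chi(1)^2(1+\delta)^N\prod_j\ell_j$. □

Although $\chi$ changes sign, every factor in (2) is positive. A link contributes $2$, $1$, $2+\delta$ or $2+\delta^{-1}$.

### 4.2 Proofs

*Proof of Theorem 2.* Take $\tau,\nu,\psi,k,s$ from Lemma 1, and set
$$N=n^k,\qquad q(n)=r(n)-s(n)-(n^k+n+2)\ln2,\qquad\delta=e^{q(n)}.$$
Note that $q$ is a polynomial.

**The model.** The auxiliary PRVs are $\tau$, the scaffold, two $k$-ary PRVs $C$ and $U$, and a nullary PRV $U_0$. For $k$-tuples, define the unquantified formulae
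$$\mathit{Start}(\bar y)=\bigwedge_i\mathit{First}(y_i),\qquad\mathit{End}(\bar x)=\bigwedge_i\mathit{Last}(x_i),$$
$$\mathit{Step}(\bar x,\bar y)=\bigvee_{i=1}^k\Big(\bigwedge_{j<i}x_j{=}y_j\ \wedge\ \mathit{Next}(x_i,y_i)\ \wedge\ \bigwedge_{j>i}\big(\mathit{Last}(x_j)\wedge\mathit{First}(y_j)\big)\Big).$$
There are three kinds of links. Each has a guard $\gamma$, two end bits $a,b$, and a switch $u$:

| Link | $\gamma$ | $a$ | $b$ | $u$ |
|---|---|---|---|---|
| entry | $\mathit{Start}(\bar y)\wedge\psi(\bar y)$ | true | $C(\bar y)$ | $U(\bar y)$ |
| inner | $\mathit{Step}(\bar x,\bar y)\wedge\psi(\bar y)$ | $C(\bar x)$ | $C(\bar y)$ | $U(\bar y)$ |
| exit | $\mathit{End}(\bar x)$ | $C(\bar x)$ | true | $U_0$ |

The soft formulae are $\langle w_E,E(\bar z)\rangle$ for $E\in\tau$, the formula $\langle q(n),C(\bar x)\rangle$, and, for each kind of link,
$$\begin{aligned}&\langle-\ln2,\ \gamma\wedge\neg(a\leftrightarrow b)\rangle,&&\langle\ln2,\ \gamma\wedge(a\leftrightarrow b)\wedge\neg u\rangle,\\&\langle-q(n),\ \gamma\wedge a\wedge b\wedge u\rangle,&&\langle q(n),\ \gamma\wedge\neg a\wedge\neg b\wedge u\rangle.\end{aligned}\tag{3}$$
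The only hard formulae are the scaffold clauses. In particular, $\psi$ is not imposed as a constraint.

**The grounding is a chain.** Fix $\omega$, a valid scaffold $S$, and any assignment $h$ to $\tau$. Let $t_1,\dots,t_N$ be the $k$-tuples in lexicographic order. By the scaffold clauses, $\mathit{Start}$ can hold only at $t_1$, $\mathit{End}$ only at $t_N$, and $\mathit{Step}$ only at the pairs $(t_{j-1},t_j)$. So only $N+1$ ground guards can be true. Let $\ell_1,\dots,\ell_{N+1}$ be their truth values. Their switches $U(t_1),\dots,U(t_N),U_0$ are distinct, and there are no other switches.

We claim that
$$\prod_j\ell_j=\mathbb I\big[S\text{ is complete and }(\omega,S,h)\models\forall\bar x\,\psi\big].\tag{4}$$
If the right side is $1$, all $N+1$ guards hold. Conversely, suppose they all hold. Then $\psi$ holds at every tuple, and the entry and exit guards supply the marks $\mathit{First}$ and $\mathit{Last}$. Let $o$ be the least individual, and let $v<v'$ be consecutive. The tuples $(o,\dots,o,v)$ and $(o,\dots,o,v')$ are consecutive, so they satisfy $\mathit{Step}$. Since $\mathit{Next}(o,o)$ is false, only the disjunct $i=k$ can hold, and it gives $\mathit{Next}(v,v')$. Thus $S$ is complete.

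**Summing out.** Sum the factors (3) of one link over its switch. If the guard is false, the result is $2$. If the guard is true, the result is $\frac12+\frac12=1$ when $a\ne b$, is $2+\delta^{-1}$ when $a=b=1$, and is $2+\delta$ when $a=b=0$. In every case it equals $2+\ell_j\chi(a)\chi(b)$.

The sum over $U$, $U_0$ and $C$ is therefore the left side of (2), with $c_j=C(t_j)$. Multiply by $\nu(h)$, sum over $h$ and the $n!\,2^{n+1}$ valid scaffolds, and apply (4) and (1):
$$\begin{aligned}W(\omega)&=(1+\delta)^N\Big(2^{N+1}\,n!\,2^{n+1}e^{s(n)}+\delta^{-1}\,n!\,f(\omega)\Big)\\&=\frac{n!\,(1+\delta)^N}{\delta}\Big(f(\omega)+e^{r(n)}\Big).\end{aligned}$$
The last step uses the definition of $q$. The leading factor depends only on $n$. □

To obtain an exact translation, we delete from the original model one assignment whose weight is known, and let the leak replace it.

**Definition 4.** *A **default** for an MLN on a set $K$ of worlds is a polynomial-time algorithm that, given any $\omega\in K$ with any linear order, outputs a valid assignment for $\omega$.*

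**Lemma 3.** *If $\mathbb M$ has a default on $K$, then there are a definable $f'$ and a real polynomial $r$ such that $W_{\mathbb M}=f'+e^{r(n)}$ on $K$.*

*Proof.* Let the soft formulae be $\langle w_i,\varphi_i(\bar x_i)\rangle$. Choose $\mu>0$ smaller than $1$ and than every $e^{w_i}$. Using a new auxiliary PRV $V_i(\bar x_i)$, replace the $i$th soft formula by
$$\langle\ln\mu,\ \neg V_i\rangle,\qquad\langle\ln(e^{w_i}-\mu),\ V_i\wedge\varphi_i\rangle,\qquad\langle\ln(1-\mu),\ V_i\wedge\neg\varphi_i\rangle.$$
Summing out $V_i$ restores the original factors, so the weight function is unchanged.

Fix $\omega\in K$ and an order. Extend the default assignment by making all $V_i$ false. The result is valid and has weight exactly $e^{r(n)}$, where $r(n)=\ln\mu\cdot\sum_i n^{|\bar x_i|}$.

Consider the function of the world, the order and the auxiliary assignment that is $0$ at this one assignment and $1$ at all others. It is computable in polynomial time, and its values outside $K$ do not matter. Fact A lets us multiply by it, using one hard sentence with further auxiliary PRVs. The resulting MLN $\mathbb M'$ satisfies $W_{\mathbb M'}(\omega,<)=W_{\mathbb M}(\omega)-e^{r(n)}$ for all $\omega\in K$ and all orders. Let $f'$ be its average over the orders. □

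*Proof of Theorem 1.* Treat all PRVs of $\mathbb M$ as visible, and let $\mathbb M_s$ consist of its soft formulae. This MLN has no auxiliary PRVs and no hard formulae, so the empty assignment is a default on all worlds. By Lemma 3, $W_{\mathbb M_s}=f'+e^{r(n)}$. By Theorem 2, a scaffolded MLN is equivalent to $\mathbb M_s$. Add the hard formulae of $\mathbb M$ to both, and sum out the auxiliary PRVs of $\mathbb M$.

For the running time, note that Fact A is not needed here. The sentence required in Lemma 3 is simply $\bigvee_i\exists\bar x_i\,V_i(\bar x_i)$. Lemma 1 adds three formulae per quantifier. The number $k$ and the degree of $q$ are at most linear in the size of $\mathbb M$. All the formulae above therefore have polynomial total size and can be written down directly. □

## 5 What Unquantified MLNs Represent

The leak in Theorem 2 might look like a by-product of our construction. In fact, every positive function represented by an unquantified MLN has one.

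**Definition 5.** *A function $f$ is **leaky** if $f\propto f'+e^{r(n)}$ for a definable $f'$ and a real polynomial $r$. It is **leaky on its support** $K$ if $f\propto\mathbb I_K\cdot(f'+e^{r(n)})$ for such $f'$ and $r$.*

**Theorem 3.** *For a positive function $f$ over any vocabulary, the following are equivalent.*

1. *An unquantified MLN represents $f$.*
2. *A scaffolded MLN represents $f$.*
3. *An MLN without hard formulae represents $f$.*
4. *$f$ is leaky.*

Conditions 2, 3 and 4 each force positivity. Unquantified MLNs can also have zeros. For monadic vocabularies, which include those of aggregators, we determine exactly what is possible.

**Theorem 4.** *A function over a monadic vocabulary is represented by an unquantified MLN if and only if its support is hereditary and it is leaky on its support. The auxiliary PRVs may have any arity.*

### 5.1 Defaults from Ramsey's Theorem

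**Lemma 4.** *Let $\mathbb M$ be an unquantified MLN, and let $K$ be the support of $W_{\mathbb M}$. If $K$ contains all worlds, or if the visible vocabulary is monadic, then $\mathbb M$ has a default on $K$.*

*Proof.* Let $k\ge1$ bound the arities of the auxiliary PRVs and the number of variables in each hard formula. An assignment is valid if and only if its restriction to every nonempty set of at most $k$ individuals is valid. The visible nullary PRVs have finitely many joint values, which can be handled separately, so fix one.

In each case below we define finitely many *patterns* for tuples of length at most $k$. We then find a world $X$, with a valid assignment $h_X$, such that:

- **(a)** for each auxiliary PRV $E$, the value of $E(\bar a)$ in $h_X$ depends only on the pattern of $\bar a$;
- **(b)** every set of at most $k$ individuals, in each ordered world under consideration, has an injection into $X$ that preserves visible atoms and patterns.

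This suffices. Give each auxiliary atom the value that its pattern has in $h_X$, and keep the nullary values of $h_X$. By (b), each restriction to at most $k$ individuals is isomorphic to a restriction of $(X,h_X)$, so it is valid. The patterns will be computable in polynomial time, and their values form a fixed finite table.

**Case 1: $K$ contains all worlds.** The pattern of $\bar a$ is the isomorphism type of the ordered world induced on its entries, with $\bar a$ distinguished. Let $X$ be an ordered world containing a copy of every ordered world of size at most $k$. This gives (b).

Apply Fact B to $X$ and all ordered worlds $D$ of size at most $k$, with one color for each auxiliary assignment on $D$. The resulting world $Y$ lies in $K$, so it has a valid assignment $h_Y$. Color each copy of $D$ by the restriction of $h_Y$, transported to $D$ along the unique order isomorphism. On some copy of $X$ all these colorings are constant. Restricting $h_Y$ to that copy gives (a).

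**Case 2: the vocabulary is monadic.** The *type* of an individual is its vector of visible unary values. Up to isomorphism, a world is determined by the number of individuals of each type.

Since $K$ is hereditary (Example 2), its count vectors, together with zero, form a downward closed set. Such a set is a finite union of *boxes* $\{(m_t)_t: m_t\le c_t\text{ for all }t\}$, with $c_t\in\mathbb N\cup\{\infty\}$. Indeed, by Dickson's lemma it is defined by finitely many conditions "$m_t<a_t$ for some $t$", and distributing the conjunction gives boxes. The algorithm can test which box contains its input, so it suffices to treat one box that contains a nonzero vector.

Call a type $t$ *bounded* if $c_t<\infty$. The pattern of a tuple records:

- the type of each entry;
- for each entry of bounded type, its rank among all individuals of that type;
- for entries of the same unbounded type, their relative order and equalities.

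Take an ordered world $Y$ in the box with $c_t$ individuals of each bounded type and very many of each unbounded type. Let $h_Y$ be valid for it. For each vector $(d_t)$ with $0\le d_t\le k$, consider the choices of $d_t$ individuals from each unbounded type $t$. Color a choice by the restriction of $h_Y$ to the chosen individuals and all individuals of bounded type, naming each individual by its type and its rank within this set.

Fact C gives $k$ individuals of each unbounded type on which all these colorings are constant. Let $X$ consist of them and all individuals of bounded type. Then (a) holds. For (b), map individuals of bounded type by rank, and map those of each unbounded type in an order-preserving way. □

### 5.2 Proofs

*Proof of Theorem 3.* The implication $2\Rightarrow1$ is immediate, $1\Rightarrow4$ follows from Lemmas 4 and 3, and $4\Rightarrow2$ is Theorem 2. For $3\Rightarrow4$, apply Lemma 3 with the default that makes every auxiliary atom false.

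For $4\Rightarrow3$, let $f\propto f'+e^{r(n)}$, and apply Lemma 1 to $f'$. Use the PRVs $\tau$ with their weights, and use the four scaffold PRVs with *no* constraints. The total weight of all auxiliary assignments is $Z=e^{s(n)}2^{2n^2+2n}$. Consider two first-order sentences:

- $\Phi_1$: the scaffold is valid and complete, and $\forall\bar x\,\psi$ holds;
- $\Phi_2$: the binary relation $<$ is the graph of a permutation other than the identity.

They are mutually exclusive, since the greatest element of a strict order has nothing above it. By (1), the assignments satisfying $\Phi_1$ have total weight $n!\,f'(\omega)$. Those satisfying $\Phi_2$ have total weight $(n!-1)\,2^{-n^2}Z$.

Put $\alpha=Ze^{-r(n)}$ and $\beta=2^{n^2}$. Their logarithms are polynomials in $n$. With a new nullary PRV $u$, add
$$\langle\ln2,\ (\Phi_1\vee\Phi_2)\wedge\neg u\rangle,\qquad\langle\ln(2\alpha),\ \Phi_1\wedge u\rangle,\qquad\langle\ln(2\beta),\ \Phi_2\wedge u\rangle.$$
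Summing over $u$ gives the factor $2\big(1+\alpha\,\mathbb I[\Phi_1]+\beta\,\mathbb I[\Phi_2]\big)$. Hence
$$W(\omega)=2\big(Z+\alpha\,n!\,f'(\omega)+(n!-1)Z\big)=2\,n!\,\alpha\,\big(f'(\omega)+e^{r(n)}\big).$$
This MLN has no hard formulae. □

*Proof of Theorem 4.* Necessity follows from Example 2 and Lemmas 4 and 3.

For sufficiency, let $f\propto\mathbb I_K\cdot(f'+e^{r(n)})$ with $K$ hereditary. By Dickson's lemma, there are finitely many minimal worlds outside $K$, up to isomorphism. A world lies in $K$ exactly when it contains none of them. Each can be forbidden by an unquantified hard formula, which says that no distinct individuals $x_1,\dots,x_m$ induce it. Add these formulae to the MLN that Theorem 2 gives for $f'+e^{r(n)}$. □

### 5.3 Using Both Features, or Neither

Could a positive function require quantifiers and hard constraints together? Exhibiting one would separate P from NP.

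**Proposition 1.** *If $\mathrm P=\mathrm{NP}$, then every function represented by an MLN is leaky on its support.*

*Proof.* For a fixed MLN, finding a valid assignment is an NP search problem. If $\mathrm P=\mathrm{NP}$, the MLN therefore has a default on its support, and Lemma 3 applies. □

When both features are forbidden, we obtain only an approximation, by the usual device of large weights.

**Proposition 2.** *For every leaky $f$ and integer $d\ge1$, there are an unquantified MLN without hard formulae, with weight function $W$, and a function $g(n)>0$, such that $f\le W/g(n)\le(1+e^{-n^d})f$.*

*Proof.* Take a scaffolded MLN with weight function $g(n)f$. For some polynomial $p$, there are at most $e^{p(n)}$ auxiliary assignments, and the product of the soft factors always lies in $[e^{-p(n)},e^{p(n)}]$. In particular, $g(n)f\ge e^{-p(n)}$. Replace each scaffold clause $\varphi$ by $\langle-3p(n)-n^d,\neg\varphi\rangle$. Valid assignments keep their weights, and the others add at most $e^{-p(n)-n^d}$ in total. □

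## 6 Aggregators and Relational Logistic Regression

For efficiently computable models, the leak condition holds unconditionally.

**Definition 6.** *A function $f$ is **explicit** if there are fixed reals $\lambda_1,\dots,\lambda_m>0$ and a polynomial-time algorithm that maps each world $\omega$ to a polynomial $F_\omega\in\mathbb N[X_1,\dots,X_m]$ with $f(\omega)=F_\omega(\lambda_1,\dots,\lambda_m)$. The output lists the monomials, with coefficients in binary and exponents in unary.*

*An **explicit aggregator** has the form $\mathrm P(B{=}b\mid n_0,n_1)=u_b/(u_0+u_1)$, where $u_0$ and $u_1$ are explicit functions of $A$ with $u_0+u_1>0$.*

The parameters $\lambda_i$ need not be computable. The case $m=0$ covers all polynomial-time integer weights, and all aggregators whose rational probabilities are computable in time polynomial in $n$. Since $m$ is fixed, a product of polynomially many such polynomials can be expanded in polynomial time.

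**Theorem 5.** *Every explicit function is leaky on its support. Hence every positive explicit function, over any vocabulary, is represented by a scaffolded MLN, and also by an MLN without hard formulae.*

*Proof.* Let $f$ be explicit, with support $K$.

**Splitting off the leak.** Let $D(n)$ be a polynomial with natural coefficients that bounds the degree of $F_\omega$. Choose $0<\mu<\min(1,\lambda_1,\dots,\lambda_m)$, and write $1=\mu+\kappa_0$ and $\lambda_i=\mu+\kappa_i$. Multiply each monomial of $F_\omega$ of degree $j$ by $(\mu+\kappa_0)^{D(n)-j}$, substitute $\mu+\kappa_i$ for $X_i$, and expand formally in $\mu,\kappa_0,\dots,\kappa_m$.

This takes polynomial time and does not change the value. The coefficient of $\mu^{D(n)}$ is $F_\omega(1,\dots,1)$, which is at least $1$ for $\omega\in K$. Lowering it by $1$ on $K$ gives an explicit function $f'$ with
$$f=\mathbb I_K\cdot\big(f'+\mu^{D(n)}\big).$$

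**Explicit functions are definable.** Let $f'$ have parameters $\rho_1,\rho_2,\dots$, and choose integers $c,d\ge1$ such that all exponents are at most $cn^d$. For each $\rho_i$, introduce $c$ auxiliary PRVs of arity $d$, each with weight $\ln\rho_i$ on its true atoms. Given an order on the population, list the $cn^d$ atoms of this group lexicographically.

Define a function $G$ of the ordered world and these PRVs. If, for every $i$, the true atoms of group $i$ form an initial segment, of length $e_i$, then $G$ is the coefficient of $\prod_i\rho_i^{e_i}$ output by the algorithm for $f'$. Otherwise $G=0$. This function is computable in polynomial time, so Fact A lets us multiply by it. The resulting MLN has $W(\omega,<)=f'(\omega)$ for every order, so $f'$ is definable.

The last claim of the theorem follows from Theorem 3. □

**Theorem 6.** *Using auxiliary PRVs, an explicit aggregator can be added to a positive model as a dependent variable:*

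1. *without hard formulae, if and only if none of its probabilities is zero;*
2. *without quantifiers, if and only if, for both values of $b$,*
$$\mathrm P(B{=}b\mid n_0,n_1)>0\ \Longrightarrow\ \mathrm P(B{=}b\mid n_0',n_1')>0$$
*whenever $n_0'\le n_0$, $n_1'\le n_1$ and $n_0'+n_1'\ge1$.*

*Proof.* Let $v_j$ be the value of $u_0+u_1$ at the counts $(n-j,j)$. The function
$$u_B(n_0,n_1)\prod_{0\le j\le n,\ j\ne n_1}v_j\ =\ \mathrm P(B\mid n_0,n_1)\prod_{j=0}^n v_j$$
is explicit and proportional to the aggregator. By Theorem 5, the aggregator is leaky on its support. Part 1 follows from Theorem 3, since an MLN without hard formulae has no zeros. The condition in part 2 says that the support is hereditary, so Theorem 4 applies. □

**Example 3.** *All aggregators in Table 1 are explicit. For noisy OR with $0<\alpha<1$, use the parameters $\alpha$ and $1-\alpha$ and the identity $1-\alpha^{n_1}=(1-\alpha)\sum_{i<n_1}\alpha^i$. Noisy OR needs quantifiers, because $B=1$ is possible at the counts $(1,1)$ but not at $(1,0)$. The other aggregators in the first three rows fail in the same way: some value is impossible for a single parent, and becomes possible when more parents are added.*

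*Mixing with a fair coin replaces $u_b$ by $2(1-\varepsilon)u_b+\varepsilon(u_0+u_1)$. This is positive and explicit for fixed $\varepsilon\in(0,1)$, and also for $\varepsilon=2^{-n^d}$ after multiplying by $2^{n^d}$. So majority with an arbitrarily small error probability has an unquantified representation that leaves the distribution of its parents exactly unchanged.*

Theorem 5 also covers whole directed models. In a **relational logistic regression (RLR) network** (Kazemi et al. 2014), the PRVs are ordered and may have any arity. Given the earlier PRVs, the atoms $R(\bar a)$ are independent, and each is true with probability $\operatorname{sigmoid}\big(\sum_iw_{R,i}N_{R,i}(\bar a)\big)$. Here $N_{R,i}(\bar a)$ counts the tuples $\bar y_i$ satisfying a formula $\varphi_{R,i}(\bar a,\bar y_i)$ over the earlier PRVs. We allow these formulae to contain quantifiers.

**Theorem 7.** *The joint distribution of every RLR network with real weights is represented by a scaffolded MLN, and also by an MLN without hard formulae. The same holds for the conditional distribution of each PRV given the earlier ones.*

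*Proof.* Fix a PRV $R$. Write $\lambda^{j}=\prod_i(e^{w_{R,i}})^{j_i}$, and let $J=\prod_i\{0,\dots,n^{|\bar y_i|}\}$. The set $J$ has polynomial size and contains every possible count vector $N(\bar a)$. The conditional probability that $R(\bar a)=b$ is
$$\frac{(\lambda^{N(\bar a)})^{b}}{1+\lambda^{N(\bar a)}}=\frac{(\lambda^{N(\bar a)})^{b}\prod_{j\in J,\ j\ne N(\bar a)}(1+\lambda^j)}{\prod_{j\in J}(1+\lambda^j)}.$$
The denominator on the right depends only on $n$. The counts are computable in polynomial time, and there are polynomially many ground atoms. So the product of the numerators, over the atoms of one PRV or of all PRVs, is a positive explicit function. Apply Theorem 5. □

## 7 Conclusions

Auxiliary predicates change the role of quantifiers in Markov logic. Without them, unquantified MLNs represent no aggregator that depends on its parents' values. With them, and with seven fixed hard clauses, unquantified MLNs represent all quantified soft formulae, all positive explicit distributions, and all RLR networks, exactly and at every population size. For positive distributions, a modeler may give up either quantifiers or hard constraints and obtain the same class. For explicit aggregators, quantifiers are needed only when deleting parents can make a possible value impossible.

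We have not determined what can be represented exactly when quantifiers and hard constraints are both forbidden. By Proposition 2, an impossibility proof for a leaky function would have to detect errors smaller than $e^{-n^d}$ for every fixed $d$. We also leave open whether equality can be removed exactly, and how Theorem 4 extends to zero probabilities over visible predicates of higher arity.
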